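# A Short Proof of the Convergence and Divergence Theorem for a Constrained Anti-Hebbian Learning Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choy and Siu analyzed the averaged differential equation of the anti-Hebbian rule of Gao, Ahmad, and Swamy. Assuming that the smallest eigenvalue of the correlation matrix is simple and that its eigenvector has a nonzero last component, they obtained a sufficient condition for convergence, a sufficient condition for divergence, and an invariant set. This paper gives a short proof of their whole theorem. By a classical linearization, the trajectory is a solution of a linear equation, rescaled so that its last component is $-1$. All three assertions follow from the sign of the scaling denominator. Under the same assumptions, the formula also gives the exact domain of attraction of the differential equation.**

***Index Terms*—Anti-Hebbian learning, finite escape time, minor component, Riccati equation, total least squares.**

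## I. INTRODUCTION

When both the input $\mathbf x\in\mathbb R^n$ and the output $d$ of a linear system are measured with error, the model $d=\mathbf a^T\mathbf x$ is often fitted by total least squares (TLS). For zero-mean data, write

$$\xi=\begin{bmatrix}\mathbf x\\ d\end{bmatrix},\qquad \Psi=\begin{bmatrix}\mathbf a\\ -1\end{bmatrix},\qquad \mathbf R=E[\xi\xi^T].$$

The TLS criterion is the mean squared distance from $\xi$ to the fitted hyperplane, which is $\Psi^T\mathbf R\Psi/|\Psi|^2$.

Let $\nu_1,\dots,\nu_{n+1}$ be orthonormal eigenvectors of $\mathbf R$, with eigenvalues $\lambda_1,\dots,\lambda_{n+1}$. Put $\mathbf u=[0,\dots,0,1]^T$ and $c_i=\mathbf u^T\nu_i$. It is assumed throughout that

$$\lambda_1\ge\cdots\ge\lambda_n>\lambda_{n+1},\qquad c_{n+1}\ne0. \tag{1}$$

The TLS solution is then $\Psi^*=-\nu_{n+1}/c_{n+1}$.

Anti-Hebbian rules, such as those of Xu, Oja, and Suen [1], estimate $\nu_{n+1}$ one sample at a time. Gao, Ahmad, and Swamy [2] introduced the rule

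$$\Psi(t+1)=\Psi(t)-\mu(t)\,\big(\Psi(t)^T\xi(t)\big)\big(\xi(t)+\xi_{n+1}(t)\Psi(t)\big), \tag{2}$$

where $\mu(t)>0$ is the learning rate. It keeps the last weight at $-1$, so it estimates $\Psi^*$ without a division. Averaging the increment over $\xi$, with the weights held fixed, gives the constrained differential equation

$$\frac{d\hat\Psi}{d\tau}=-\mathbf R\hat\Psi-(\mathbf r^T\hat\Psi)\hat\Psi,\qquad \mathbf u^T\hat\Psi=-1, \tag{3}$$

where $\mathbf r=\mathbf R\mathbf u=\sum_i\lambda_ic_i\nu_i$.

Choy and Siu [3] showed that the outcome depends on the initial weights. Their main result [3, Theorem 2] gives an invariant set on which (3) converges to $\Psi^*$, and a half-space on which it diverges. The purpose of this paper is to prove that theorem in full by a simpler argument, consisting of one application of the quotient rule and one limit.

Section II illustrates the divergence in the scalar case. Section III reviews earlier arguments and gives the proof, which does not depend on Section II. Section IV works out examples, and Section V derives some consequences.

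## II. DIVERGENCE OF THE LEARNING RULE

The following example is from [3, Section II], where it is treated geometrically. Take $n=1$, noiseless data $\xi(t)=x(t)[1,a]^T$, and weights $\Psi(t)=[b(t),-1]^T$. Rule (2) reads

$$b(t+1)=b(t)-\mu(t)x(t)^2\big(b(t)-a\big)\big(1+ab(t)\big).$$

In terms of $s=1+ab$, this gives

$$s(t+1)=s(t)\Big[1+\mu(t)x(t)^2\big(1+a^2-s(t)\big)\Big].$$

If $s(0)<0$, then $s$ stays negative and $|s(t+1)|\ge(1+\mu(t)x(t)^2)|s(t)|$. Hence $|b(t)|\to\infty$, provided that $\sum_t\mu(t)x(t)^2=\infty$.

Here $\nu_2=[a,-1]^T/\sqrt{1+a^2}$, so $c_2\nu_2^T\Psi=-s/(1+a^2)$. The condition $s(0)<0$ is therefore $c_2\nu_2^T\Psi(0)>0$. The same sign condition forces (3) to diverge in every dimension.

## III. CONVERGENCE AND DIVERGENCE OF THE CONSTRAINED DIFFERENTIAL EQUATION

### A. Review of Previous Approaches

*1) The Approach of Choy and Siu:* The analyses in [1] and [2] expand the weights in the eigenvectors and study ratios of coordinates. Choy and Siu [3] adapt this method to (3). After treating a degenerate case separately, they choose a coordinate and eliminate it using the constraint. They solve $n-1$ ratio equations and substitute the results into the remaining equation, which becomes a Bernoulli equation with a time-dependent coefficient. They solve it, evaluate the constant of integration, and reconstruct the eliminated coordinate.

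Convergence then follows by bounding the three kinds of coordinates. Divergence follows because the reciprocal of one coordinate changes sign. This is the only earlier proof of the theorem known to me. The proof below keeps its sign-change idea and dispenses with the case distinction, the elimination, the ratio equations, and the Bernoulli equation.

*2) Linearization:* Equation (3) is a vector Riccati equation. It is classical that such equations are solved by quotients of solutions of linear systems, a fact often called Radon's lemma; see [4], [5]. The same device solves Eigen's selection equations [6], [7] and replicator-mutator equations [8, Section 3.2]. In neural learning, Miller and MacKay [9] related linear Hebbian rules under multiplicative constraints to the principal eigenvector of the unconstrained dynamics.

The linearization is thus borrowed, and the contribution here is its use to shorten the proof in [3]. The required formula is verified directly, so none of these works is needed to check the argument.

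### B. The Theorem and Its Proof

*Theorem 1 (Choy and Siu [3, Theorem 2]):* Let $\mathbf R$ be a real symmetric matrix satisfying (1), let $\mathbf u^T\hat\Psi(0)=-1$, and define

$$D_c=\big\{\mathbf z\in\mathbb R^{n+1}:\ c_i\nu_i^T\mathbf z\le0\ \text{ for } i\le n,\quad c_{n+1}\nu_{n+1}^T\mathbf z<0\big\}.$$

1. If $\hat\Psi(0)\in D_c$, then the solution of (3) exists for all $\tau\ge0$, remains in $D_c$, and tends to $\Psi^*=-\nu_{n+1}/c_{n+1}$ as $\tau\to\infty$.
2. If $c_{n+1}\nu_{n+1}^T\hat\Psi(0)>0$, then the solution diverges: there is a finite $T>0$ such that $|\hat\Psi(\tau)|\to\infty$ as $\tau\uparrow T$.

The statement in [3] also assumes $\lambda_{n+1}\ge0$, which is not needed, and $\nu_{n+1}^T\hat\Psi(0)\neq0$, which holds automatically in both cases.

*Proof:* Put $v_i=\nu_i^T\hat\Psi(0)$ and $w_i=-c_iv_i$, and define

$$\mathbf y(\tau)=\sum_{i=1}^{n+1}v_ie^{-\lambda_i\tau}\nu_i,\qquad h(\tau)=-\mathbf u^T\mathbf y(\tau)=\sum_{i=1}^{n+1}w_ie^{-\lambda_i\tau}. \tag{4}$$

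Then $\mathbf y(0)=\hat\Psi(0)$ and $h(0)=1$. Some $v_i$ is therefore nonzero, so $\mathbf y$ never vanishes. Let $T$ be the first positive zero of $h$, with $T=\infty$ if there is none.

Since $\mathbf y'=-\mathbf R\mathbf y$ and $h'=\mathbf r^T\mathbf y$, on $[0,T)$ we have

$$\Big(\frac{\mathbf y}{h}\Big)'=-\mathbf R\,\frac{\mathbf y}{h}-\Big(\mathbf r^T\frac{\mathbf y}{h}\Big)\frac{\mathbf y}{h},\qquad \mathbf u^T\frac{\mathbf y}{h}=-1.$$

This is (3), whose solutions are unique because its right-hand side is a polynomial. Thus

$$\hat\Psi(\tau)=\frac{\mathbf y(\tau)}{h(\tau)},\qquad 0\le\tau<T. \tag{5}$$

Also, by (1) and (4),

$$e^{\lambda_{n+1}\tau}\big(\mathbf y(\tau),\,h(\tau)\big)\longrightarrow\big(v_{n+1}\nu_{n+1},\,w_{n+1}\big)\qquad\text{as }\tau\to\infty. \tag{6}$$

In case 1, every $w_i\ge0$ and $w_{n+1}>0$, so $h>0$ and $T=\infty$. Each coordinate $\nu_i^T\hat\Psi(\tau)=v_ie^{-\lambda_i\tau}/h(\tau)$ keeps its initial sign, so $\hat\Psi$ remains in $D_c$. By (5) and (6), $\hat\Psi(\tau)\to v_{n+1}\nu_{n+1}/w_{n+1}=\Psi^*$.

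In case 2, $w_{n+1}<0$, so $h$ is eventually negative by (6). Since $h(0)=1$, it follows that $T<\infty$. As $h(T)=0$ and $\mathbf y(T)\neq\mathbf 0$, formula (5) gives $|\hat\Psi(\tau)|\to\infty$ as $\tau\uparrow T$. $\square$

The appeal to uniqueness can be replaced by the usual integrating factor, which also explains where (5) comes from. For any solution of (3), put $k(\tau)=\exp\int_0^\tau\mathbf r^T\hat\Psi(\sigma)\,d\sigma$. Then $(k\hat\Psi)'=-\mathbf R(k\hat\Psi)$, so $k\hat\Psi=\mathbf y$. Comparing last components gives $k=h$.

## IV. EXAMPLES

Formula (5) allows trajectories to be classified by hand. Take $n=2$, eigenvalues $(2,1,0)$, and an orthonormal eigenbasis with $c_1=c_2=c_3=1/\sqrt3$. Every triple with $w_1+w_2+w_3=1$ corresponds to the admissible initial state $\hat\Psi(0)=-\sqrt3\sum_iw_i\nu_i$. With $q=e^{-\tau}$, the denominator is $h=w_1q^2+w_2q+w_3$.

| $(w_1,w_2,w_3)$ | $h$ | Case of Theorem 1 | Behavior |
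|---|---|---|---|
| $(\tfrac13,\tfrac13,\tfrac13)$ | $(q^2+q+1)/3$ | 1 | converges to $\Psi^*$ |
| $(0,2,-1)$ | $2q-1$ | 2 | diverges at $T=\ln2$ |
| $(0,-1,2)$ | $2-q$ | neither | converges to $\Psi^*$ |
| $(4,-4,1)$ | $(2q-1)^2$ | neither | diverges at $T=\ln2$ |

The last two rows show that neither sufficient condition is necessary.

## V. DISCUSSIONS

Equations (4)–(6) hold for every initial state in the hyperplane $H=\{\mathbf z:\mathbf u^T\mathbf z=-1\}$. They therefore decide the cases that Theorem 1 leaves open. They also recover the statement in [3] that there is only one stable equilibrium.

*Corollary 1:* Let $\mathbf R$ be a real symmetric matrix satisfying (1). A solution of (3) converges to $\Psi^*$ if and only if

$$w_{n+1}>0\quad\text{and}\quad h(\tau)>0\ \text{ for all }\tau\ge0. \tag{7}$$

These initial states form a convex subset of $H$. Relative to $H$, the equilibrium $\Psi^*$ is asymptotically stable and every other equilibrium is unstable.

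*Proof:* If $T<\infty$, the solution diverges, because $\mathbf y(T)\ne\mathbf 0$. If $T=\infty$, then $w_{n+1}\ge0$ by (6). When $w_{n+1}>0$, equations (5) and (6) give convergence to $\Psi^*$. When $w_{n+1}=0$, we have $v_{n+1}=0$, so the solution stays orthogonal to $\nu_{n+1}$ and cannot tend to $\Psi^*$. This proves the criterion. Convexity holds because $w_{n+1}$ and $h(\tau)$ are linear in $\hat\Psi(0)$.

For stability, let $\delta=|\hat\Psi(0)-\Psi^*|<1$. By (4), $|e^{\lambda_{n+1}\tau}\mathbf y(\tau)-\Psi^*|\le\delta$ for all $\tau\ge0$. Taking last components gives $|e^{\lambda_{n+1}\tau}h(\tau)-1|\le\delta$. Hence (7) holds, and

$$|\hat\Psi(\tau)-\Psi^*|\le\frac{(1+|\Psi^*|)\,\delta}{1-\delta}\qquad\text{for all }\tau\ge0.$$

Finally, the states with $v_{n+1}\ne0$ are dense in $H$, since $v_{n+1}$ is a linear function that is nonzero at $\Psi^*\in H$. From each of them the solution either diverges or tends to $\Psi^*$. No other equilibrium can therefore be stable. $\square$

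Formula (5) also reconciles divergence with the ratio analysis of Gao *et al.* [2]. If $v_{n+1}\neq0$, the line spanned by $\mathbf y(\tau)$ does approach the line spanned by $\nu_{n+1}$. However, $\hat\Psi(\tau)$ is the point where the moving line meets $H$, and this point escapes to infinity if the line becomes parallel to $H$ on the way.

The restart point $\hat\Psi(0)=-\mathbf u$ recommended in [3] avoids this escape. It has $w_i=c_i^2$, so it lies in $D_c$ for every $\mathbf R$ satisfying (1).

Like the original theorem, Theorem 1 and Corollary 1 concern the differential equation. Transferring them to the random iteration (2) requires further hypotheses on the data and learning rates, and is not undertaken here.

## VI. CONCLUSIONS

The solution of the constrained anti-Hebbian differential equation is $e^{-\tau\mathbf R}\hat\Psi(0)$ divided by a scalar sum of exponentials. Under (1), the convergence condition of Choy and Siu keeps this sum positive, and their divergence condition forces it through zero. This proves their theorem, including the invariance of $D_c$, and identifies the exact domain of attraction.
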